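# The Few-Body Eggbox Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eggbox Ising model prescribes its valleys directly, at the price of an energy that couples all $N$ spins. We determine how many valleys survive when at most $p$ spins may interact, for every fixed $p\ge3$ and freely chosen couplings. The patterns are random, of order $N^{p-1}$ in number, and either independent or grouped into independent hierarchical families of fixed size. The answer depends only on $\lambda^2=\lim N^{-1}\binom Np\int q^pP(dq)$, where $P$ is the overlap distribution of the eggbox. Among $p$-body Hamiltonians of variance at most $N$, the largest energy gap per spin between the eggbox state and the configurations uncorrelated with all patterns tends to $\max(\lambda-E_p,0)$. Here $E_p$ is the ground state constant of the $p$-spin glass, given by the Parisi formula. Whenever this gap is positive, the Hebb rule attains it. For $p\ge5$ and $\lambda<E_p$, there is with high probability a distribution on those uncorrelated configurations with exactly the same $p$-spin marginals as the eggbox. We compute its maximal entropy.

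## I. Introduction

A rugged landscape may come from frustrated interactions, or it may be designed. Shen, Xu and Nussinov [1] take the second route. In their Eggbox Ising model the energy is the Hamming distance to the nearest of a list of patterns, and correlations among the patterns produce a chosen overlap distribution $P(q)$. To connect this with ordinary spin systems, they soften the minimum and expand it. The result is a series of Hebbian couplings among two, three or more spins.

This raises the question of how much of the design any few-body Hamiltonian can keep. With too many patterns, Hebbian couplings generate a spin glass whose states lie below the intended valleys [2–4]. For pair interactions, a better choice of couplings helps greatly: the projection rule makes any $M<N$ patterns ground states [5].

We prove that for $p\ge3$, among Hamiltonians of a given variance, no choice of couplings protects the valleys from these glassy states better than the Hebb rule. This gives a sharp threshold for every $p\geq 3$, at every temperature of the eggbox, for hierarchies of any fixed depth. The threshold compares the $p$-th moment of the designed $P(q)$ with the ground state energy of the $p$-spin glass.

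The difficulty is to rule out all couplings at once, since they may depend on the patterns in any way. We do so by building one distribution that avoids every valley but has the same few-body correlations as the eggbox. It is a low-temperature spin glass state, averaged over a slight resampling of the patterns. The main step shows that this average responds linearly to the patterns, at every positive temperature of the glass.

## II. Model Description

Configurations are $\sigma\in\{-1,1\}^N$. We write $\sigma_S=\prod_{i\in S}\sigma_i$, and $\tau\sigma$ for the coordinatewise product. Fix $p\ge3$ and put $D=\binom Np$. Constants $C$ may depend on all fixed parameters but not on $N$. "With high probability" (whp) means with probability tending to one.

### The eggbox

Fix $\ell\ge1$ and a law on $\{-1,1\}^\ell$ that is invariant under a global sign change. A *family* is an $\ell\times N$ array whose columns are independent with this law. Its rows are patterns, and each row is uniformly distributed. Take $M_0$ independent families $\omega=(\omega_1,\dots,\omega_{M_0})$, with patterns $\xi^{aj}$, and let $Q_{jj'}=\mathbb E\,\xi^{aj}_1\xi^{aj'}_1$.

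The case $\ell=1$ is the 1-RSB eggbox of [1]. Its $k$-RSB eggbox with branching number $c$ has $\ell=c^{k-1}$. In our version, each split freezes every free spin independently with probability $1/2$, instead of freezing exactly half of them. Unbalanced splits are also covered.

For fixed depths $\epsilon_j$ and $\beta>0$, the softened energy is
$$E_{\rm soft}(\sigma)=-\beta^{-1}\ln\sum_{a,j}e^{-\beta(d(\sigma,\xi^{aj})+\epsilon_j)} .$$
Let $G\propto e^{-\beta E_{\rm soft}}$. To sample $G$, choose a family $a$ uniformly and a row $j$ with probability $w_j\propto e^{-\beta\epsilon_j}$. Then draw independent spins with means $\rho\,\xi_i^{aj}$, where $\rho=\tanh(\beta/2)$. We also allow $\beta=\infty$ with equal depths, in which case $G$ is uniform on the list of patterns.

The correlations of $G$ are
$$T(S)=\langle\sigma_S\rangle_G=\frac1{M_0}\sum_a\phi_a(S),\qquad \phi_a(S)=\rho^{|S|}\sum_jw_j\xi^{aj}_S .$$
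Its overlap distribution, with each peak placed at its limiting position, is
$$P=(1-M_0^{-1})\delta_0+M_0^{-1}\sum_{j,j'}w_jw_{j'}\delta_{\rho^2Q_{jj'}} .$$
Put $v=\rho^{2p}\sum_{j,j'}w_jw_{j'}Q_{jj'}^p$. **Throughout, we assume that $v>0$ and**
$$\lambda_N^2:=\frac DN\int q^pP(dq)=\frac{Dv}{NM_0}\longrightarrow\lambda^2\in(0,\infty).\tag{1}$$
Thus $M_0$ is of order $N^{p-1}$, and adding families lowers $\lambda$.

Let $m_a(\sigma)=\max_j|\xi^{aj}\cdot\sigma|/N$. Fix any sequence $\delta_N\to0$ with $\delta_N\ge N^{-2/5}$. The *plateau* of the eggbox is
$$\mathcal B=\{\sigma:\ m_a(\sigma)\le\delta_N\text{ for all }a\}.$$
Its points lie at distance $N/2-o(N)$ from every pattern. We write $\mathcal B_0\subseteq\mathcal B$ for the choice $\delta_N=N^{-2/5}$.

### Few-body Hamiltonians

A *$p$-body Hamiltonian* is a function $H=\sum_{1\le|S|\le p}J_S\sigma_S$. The couplings may depend on the patterns. The variance of $H$ at infinite temperature is $\|H\|^2=\sum J_S^2$. It is $O(N)$ whenever single spin flips cost bounded energy, as they do in the eggbox.

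For a distribution $\nu$, let $\hat\nu=(\langle\sigma_S\rangle_\nu)_{1\le|S|\le p}$, with the Euclidean norm. Thus $\hat G=T$. Let $T_r$ be the part of $T$ with $|S|=r$. The *Hebb Hamiltonian* is $-X$, where
$$X(\sigma)=\lambda_N^{-1}\sum_{|S|=p}T(S)\sigma_S .$$

We use the following published facts about the $p$-spin glass. For independent standard Gaussians $\gamma_S$, the limit
$$F(\theta)=\lim_N\frac1N\,\mathbb E\ln\sum_\sigma\exp\Big(\theta\sqrt{N/D}\sum_{|S|=p}\gamma_S\sigma_S\Big)$$
exists and is given by the Parisi formula. It is convex and differentiable [6]. Its derivative increases from $F'(0)=0$ to the ground state constant $E_p=\lim_{\theta\to\infty}F(\theta)/\theta$. Numerically $E_3\approx1.15$, and $E_p\to\sqrt{2\ln2}$ as $p\to\infty$ [7].

For $\lambda<E_p$, define
$$\Sigma_p(\lambda)=\inf_{\theta\ge0}\,[F(\theta)-\theta\lambda].$$
This is positive, because $F(\theta)\ge\max(\ln2,\theta E_p)$.

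### Results

**Theorem 1 (the optimal gap).** *For every $p\ge3$, in probability,*
$$\frac1N\max_{\|H\|^2\le N}\Big[\min_{\sigma\in\mathcal B}H(\sigma)-\langle H\rangle_G\Big]\longrightarrow\max(\lambda-E_p,0),$$
*where the maximum is over $p$-body Hamiltonians. If $\lambda>E_p$, the Hebb Hamiltonian, rescaled to variance $N$, attains the limit.*

**Theorem 2 (a glass with the correlations of the eggbox).** *Let $p\ge3$.*

1. *If $\lambda>E_p$, then whp every distribution $\nu$ on $\mathcal B$ has $\|\hat\nu-T\|\ge(\lambda-E_p-o(1))\sqrt N$.*
2. *If $\lambda<E_p$ and $\delta>0$, there is a distribution $\nu$ on $\mathcal B$ such that $\|\hat\nu-T\|$ is bounded in probability and whp $\operatorname{Ent}(\nu)\ge(\Sigma_p(\lambda)-\delta)N$. If $p\ge5$, we can arrange that whp $\hat\nu=T$. Any $p$ spins then have exactly the same joint law under $\nu$ and $G$.*
3. *If $\lambda<E_p$, then whp every distribution $\nu$ on $\mathcal B$ with $\|\hat\nu-T\|=o(\sqrt N)$ has $\operatorname{Ent}(\nu)\le(\Sigma_p(\lambda)+o(1))N$.*

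Here $\operatorname{Ent}$ is the Shannon entropy. In both theorems, the critical number of families is
$$M_0^*=\frac{v}{E_p^2}\,\frac1N\binom Np .$$
For the $k$-RSB eggbox with equal depths,
$$v=\tanh^{2p}(\beta/2)\Big[c^{1-k}+(1-c^{-1})\sum_{r=1}^{k-1}c^{1-r}(1-2^{-r})^p\Big].$$

The proofs use the Efron–Stein inequality and two other standard tools [8]. One is the Hoeffding decomposition, recalled in Section IV. The other is hypercontractivity: a polynomial $f$ of degree $d$ in uniform signs satisfies $\|f\|_r\le r^{d/2}\|f\|_2$ for $r\ge2$.

## III. From the Hebb Rule to the Spin Glass

Let $K(\tau)=D^{-1}\sum_{|S|=p}\tau_S$, so that $\|K\|_2=D^{-1/2}$. The elementary symmetric polynomials of $\tau$ satisfy
$$e_1e_k=(k+1)e_{k+1}+(N-k+1)e_{k-1}.$$
By induction, $|e_k|\le(|e_1|+\sqrt N)^k$. With $m=e_1/N$, we therefore have
$$|K|\le C(|m|+N^{-1/2})^p,\qquad |K-m^p|\le C/N.\tag{2}$$
The second bound follows by expanding $m^p$.

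Write $X=s\sum_ag_a$, where
$$s=\sqrt{N/M_0}\asymp N^{1-p/2},\qquad g_a(\sigma)=(Dv)^{-1/2}\sum_{|S|=p}\phi_a(S)\sigma_S .$$
The law of a family is invariant under flipping any set of columns. We call this *gauge invariance*. It makes the $\phi_a(S)$, $S\ne\emptyset$, centered and orthogonal, and $\mathbb E\phi_a(S)^2=v$ for $|S|=p$. Also, $g_a(\sigma)$ is a fixed linear combination of the variables $\sqrt D\,K(\xi^{aj}\sigma)$. Hence
$$\mathbb Eg_a(\sigma)=0,\qquad\mathbb Eg_a(\sigma)g_a(\sigma')=K(\sigma\sigma'),\qquad\|g_a(\sigma)\|_r\le Cr^{p/2},\tag{3}$$
and, by (2),
$$|sg_a(\sigma)|\le CN\big(m_a(\sigma)+N^{-1/2}\big)^p.\tag{4}$$
For fixed $\sigma$, Hoeffding's inequality gives
$$\mathbb P(m_a(\sigma)\ge u)\le2\ell e^{-Nu^2/2}.\tag{5}$$

We now remove the valleys from $X$. Put
$$Y_a(\sigma)=sg_a(\sigma)\mathbf 1\{m_a(\sigma)\le N^{-2/5}\},\qquad\tilde X=\sum_aY_a .$$
By (4) and $p\ge3$, we have $|Y_a|\le CN^{-1/5}$. By (5), for each fixed $\sigma$, $Y_a(\sigma)\ne sg_a(\sigma)$ has probability at most $2\ell e^{-N^{1/5}/2}$.

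For $\theta>0$, let $Z=\sum_\sigma e^{\theta\tilde X(\sigma)}$ and $\nu_\omega=e^{\theta\tilde X}/Z$. For a set $A$ of families, let $\langle\cdot\rangle_A$ denote the same Gibbs average with the terms $Y_a$, $a\in A$, removed. Put
$$c_N=\mathbb E\big[1-\langle\sigma_S\rangle_{\{1\}}^2\big],\qquad|S|=p.$$
By permutation symmetry this does not depend on $S$.

**Lemma 1.**

(a) *In probability, $\|T_p\|^2/N\to\lambda^2$, $\|T_{p-1}\|$ is bounded, and $\|T_r\|\to0$ for $r\le p-2$.*

(b) *Whp, $\sum_am_a(\sigma)^2\mathbf 1\{m_a(\sigma)>N^{-2/5}\}\le4$ for all $\sigma$. Consequently $\max_{\mathcal B}|X-\tilde X|=o(N)$.*

(c) *In probability,*
$$N^{-1}\ln Z\to F(\theta),\quad N^{-1}\operatorname{Ent}(\nu_\omega)\to F(\theta)-\theta F'(\theta),\quad N^{-1}\max_\sigma\tilde X\to E_p .$$
*Moreover, $\theta c_N\to F'(\theta)$.*

*Proof.* (a) Expand $\|T_p\|^2$ over pairs of families. By the law of large numbers, the diagonal terms sum to $(1+o(1))Dv/M_0$. The off-diagonal sum has mean zero and variance at most $2D/M_0^2\to0$. For $r<p$, use $\mathbb E\|T_r\|^2\le N^r/M_0$.

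(b) For fixed $\sigma$, (5) gives
$$\mathbb E\exp\big(\tfrac N4m_a^2\mathbf 1\{m_a>N^{-2/5}\}\big)\le1+4\ell e^{-N^{1/5}/4}.$$
So the sum exceeds $4$ with probability at most $2e^{-N}$. Take a union bound over the $2^N$ configurations. On this event, (4) gives $|X-\tilde X|\le CN\delta_N^{p-2}$ on $\mathcal B$.

(c) Let $Y$ be either $Y_a$ or a centered Gaussian field with covariance $s^2K(\sigma\sigma')$. Let $\langle\cdot\rangle$ be any average independent of $Y$. Taylor's formula and (3) give
$$\mathbb E\ln\langle e^{\theta Y}\rangle=\tfrac12\theta^2s^2\,\mathbb E\langle1-K(\sigma\sigma')\rangle+O(s^3),$$
where $\sigma,\sigma'$ are independent replicas. Indeed, the third derivative at $u\le\theta$ is at most $8\langle|Y|^3e^{uY}\rangle\langle e^{-uY}\rangle$ in absolute value, and this has mean $O(s^3)$.

Replace the $Y_a$ one at a time by independent Gaussian fields. This changes $\mathbb E\ln Z$ by $O(M_0s^3)=o(N)$, so $N^{-1}\mathbb E\ln Z\to F(\theta)$. The Efron–Stein inequality gives
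$$\operatorname{Var}\ln Z\le\sum_a\mathbb E\big(\ln\langle e^{\theta Y_a}\rangle_{\{a\}}\big)^2\le CM_0s^2=CN.$$
This proves the first limit. By convexity in $\theta$, $N^{-1}\langle\tilde X\rangle_{\nu_\omega}\to F'(\theta)$ in probability and in mean, which gives the entropy. Letting $\theta\to\infty$ gives the maximum.

Finally, since $Y_a$ is bounded, a first-order expansion gives
$$\mathbb E\langle Y_a\rangle_{\nu_\omega}=\theta s^2c_N+O(s^3).$$
Summing over $a$ shows that $\theta c_N\to F'(\theta)$. ∎

## IV. Linear Response of the Resampled Glass

Fix $t\in(0,1)$. Obtain $\omega^t$ from $\omega$ by keeping each family with probability $t$ and otherwise replacing it by a fresh one, independently over families. Define
$$\bar\nu=\mathbb E[\nu_{\omega^t}\mid\omega].$$
This is a probability distribution on configurations that depends only on the original patterns.

**Proposition 2.** *For fixed $\theta>0$ and $t\in(0,1)$, put $\kappa_N=t\theta c_N/\lambda_N$. Then $\kappa_N\to tF'(\theta)/\lambda$ and*
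$$\mathbb E\big\|\hat{\bar\nu}-\kappa_NT_p\big\|^2\le CN^{2-\lceil p/2\rceil}.$$

For comparison, $\|T_p\|^2$ is of order $N$. There is no upper restriction on $\theta$, so the proposition holds throughout the glass phase. The limit of $\kappa_N$ is given by Lemma 1(c), and the rest of this section proves the estimate.

### Reduction to logarithmically many families

Let $f(\omega)=\hat\nu_\omega$. Its Hoeffding decomposition is
$$f=\sum_Af^A,\qquad f^A=\prod_{a\in A}(1-\mathbb E_a)\prod_{a\notin A}\mathbb E_a\,f,$$
where $\mathbb E_a$ averages over $\omega_a$. The components are orthogonal, each map $f\mapsto f^A$ is an $L^2$ contraction, and
$$\hat{\bar\nu}=\sum_At^{|A|}f^A.$$
Gauge invariance gives $f^\emptyset=0$.

Choose an integer $k_0=O(\ln N)$ with $t^{2k_0}\le N^{-2p}$. Since $\|f\|^2\le N^p$, the sets with $|A|>k_0$ contribute at most $N^{-p}$ to the squared norm.

Fix $A$ with $1\le|A|=k\le k_0$, and put $W=\theta\sum_{a\in A}Y_a$. Then $\|W\|_\infty\le CN^{-1/5}\ln N$. We may therefore expand
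$$f_S=\frac{\langle\sigma_Se^W\rangle_A}{\langle e^W\rangle_A}=\sum_{n\ge0}\frac1{n!}\operatorname{cum}_A(\sigma_S,\underbrace{W,\dots,W}_{n}),\tag{6}$$
where $\operatorname{cum}_A$ is the joint cumulant under $\langle\cdot\rangle_A$.

By the moment–cumulant formula, the $n$-th term is a linear combination of averages
$$\big\langle\sigma^0_S\,W(\sigma^1)\cdots W(\sigma^n)\big\rangle_A .\tag{7}$$
In each average, the replicas $\sigma^0,\dots,\sigma^n$ are identified according to a set partition and are otherwise independent. There are at most $(n+1)^{n+1}$ ordered set partitions. So the absolute values of the coefficients sum to at most $(n+1)^{n+1}/n!\le6^{n+1}$.

We make two simplifications.

* We discard the terms with $n>n_0:=9pk_0$. They sum to at most $N^{-n_0/6}$ in absolute value. There are at most $N^{p(k_0+1)}$ pairs $(S,A)$, so the total squared error is at most $N^{-p}$.
* In the remaining terms we replace $Y_a$ by $sg_a$. The replicas in (7) are independent of the families in $A$, and $|sg_a|\le CN$. By (5), the total squared error is at most $e^{O(\ln^2N)-N^{1/5}/2}$.

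Let $f^{A,n}$ be the $A$-component of the resulting $n$-th term, and put
$$V_{k,n}=\sum_{|A|=k}\mathbb E\|f^{A,n}\|^2 .$$
Expanding the factors $W$ in (7) assigns each replica $1,\dots,n$ to a family in $A$. The operator $\prod_{a\in A}(1-\mathbb E_a)$ kills every assignment that misses a family. Hence only $n\ge k$ occurs.

### The linear term

Take $k=n=1$. Gauge invariance gives $\mathbb E\operatorname{Cov}_{\{a\}}(\sigma_S,\sigma_{S'})=0$ for $S\ne S'$. Thus
$$f_S^{\{a\},1}=\theta c_N\,s\,(Dv)^{-1/2}\phi_a(S)\,\mathbf 1\{|S|=p\}.$$
Summing over $a$ and multiplying by $t$ gives exactly $\kappa_NT_p$. By orthogonality and the triangle inequality, it remains to prove
$$\sum_{\substack{1\le k\le n\le n_0\\(k,n)\ne(1,1)}}V_{k,n}^{1/2}\le CN^{1-\lceil p/2\rceil/2}.\tag{8}$$
Here $V_{k,n}=0$ for $k>k_0$ by convention.

### Averaging over the gauge

Fix one average (7) and one assignment. Suppose family $a$ receives a set $I_a$ of $n_a\ge1$ replicas, so that $\sum_an_a=n$. Put
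$$\psi_a(\vec\sigma)=(1-\mathbb E_a)\prod_{l\in I_a}g_a(\sigma^l).$$
Apart from the factor $(\theta s)^n$, the contribution to $f_S^{A,n}$ is the average of $\sigma^0_S\prod_a\psi_a(\vec\sigma)$ over the replicas and over the families outside $A$.

After the latter average, the law of the replicas is invariant under the simultaneous change $\sigma^l\mapsto\tau\sigma^l$. The contribution is therefore a convex combination, over fixed $\vec\sigma$, of the vectors
$$\Big(\sigma_S^0\ \mathbb E_\tau\Big[\tau_S\prod_{a\in A}\psi_a(\tau\vec\sigma)\Big]\Big)_{1\le|S|\le p},$$
with $\tau$ uniform. The weights do not depend on the families in $A$. These families are independent, so the expected squared norm of such a vector equals
$$\mathbb E_\tau\Big[\mathcal K(\tau)\prod_{a\in A}R_a(\tau)\Big],\tag{9}$$
where
$$\mathcal K(\tau)=\sum_{1\le|S|\le p}\tau_S,\qquad R_a(\tau)=\mathbb E\,\psi_a(\vec\sigma)\psi_a(\tau\vec\sigma).$$
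We will bound (9) uniformly in $\vec\sigma$. For this reason, no information about the Gibbs measure is needed beyond its symmetry.

Expand $\psi_a(\tau\vec\sigma)=\sum_U\psi_{a,U}\tau_U$. By gauge invariance the coefficients are orthogonal, so
$$R_a(\tau)=\sum_U\mathbb E[\psi_{a,U}^2]\,\tau_U.$$
In particular, $R_a$ has nonnegative Fourier coefficients and degree at most $pn_a$. We need three bounds.

*(i) If $n_a=1$,* then $R_a=K$ and $\|R_a\|_2=D^{-1/2}$.

*(ii) If $n_a=2$,* then $\|R_a\|_2\le C/N$. To see this, call the two replicas $\sigma,\sigma'$. Then
$$\psi_{a,U}=\frac1{Dv}\sum_{S\triangle S'=U}\phi_a(S)\phi_a(S')\sigma_S\sigma'_{S'}-K(\sigma\sigma')\mathbf 1\{U=\emptyset\},$$
with $|S|=|S'|=p$. For $U\ne\emptyset$, the sum has at most $CN^{p-1}$ terms, so $|\psi_{a,U}|\le C/N$. By (3), $\sum_U\mathbb E\psi_{a,U}^2\le C$. Together these give $\sum_{U\ne\emptyset}(\mathbb E\psi_{a,U}^2)^2\le C/N^2$.

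The coefficient $\psi_{a,\emptyset}$ is centered and changes by at most $C/N$ when one column is resampled. The Efron–Stein inequality gives $\mathbb E\psi_{a,\emptyset}^2\le C/N$, which completes (ii).

*(iii) For every $n_a$,* Hölder's inequality and (3) give
$$\|R_a\|_\infty\le\mathbb E\psi_a^2\le(Cn_a)^{pn_a}.$$

### Counting powers

There are at most $M_0^k$ sets $A$ and at most $k^n$ assignments. Therefore
$$V_{k,n}\le(Cn)^{Cn}\,M_0^k\,s^{2n}\,\sup\ \mathbb E_\tau\Big[\mathcal K\prod_aR_a\Big],\tag{10}$$
where the supremum is over assignments and replicas. Recall that $M_0s^2=N$ and $s\asymp N^{1-p/2}$. Since $p\ge3$, we also have $N\le Cs^{-2}$.

*One family, $n\ge2$.* The Fourier coefficients of $R_a$ are nonnegative, so (9) is at most $\mathbb E\psi_a^2$. By (iii),
$$V_{1,n}\le(Cn)^{Cn}Ns^{2n-2}\le(Cn)^{Cn}N^{3-p}s^{2n-4}.$$

*Two families, $n=2$.* Here (9) equals $\mathbb E\,\mathcal KK^2$. The function $K^2$ is even, so only sets $S$ of even size contribute. By Cauchy–Schwarz and hypercontractivity,
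$$V_{2,2}\le CN^2\cdot N^{\lfloor p/2\rfloor}\cdot N^{-p}=CN^{2-\lceil p/2\rceil}.$$

*All remaining cases, $k\ge2$ and $n\ge3$.* Bound (9) by $\|\mathcal K\|_2\prod_a\|R_a\|_{2k}$, and note that $\|\mathcal K\|_2\le N^{p/2}$. Apply hypercontractivity in cases (i) and (ii). Up to a factor absorbed in $(Cn)^{Cn}$, family $a$ then contributes
$$M_0s^{2n_a}\|R_a\|_{2k}\lesssim\begin{cases}s,&n_a=1,\\ s^2,&n_a=2,\\ s^{2n_a-4},&n_a\ge3.\end{cases}$$
Each exponent is at least $2n_a/3$. The exponents also sum to at least $3$, because either $k\ge3$, or $k=2$ and some $n_a\ge2$. Since $N^{p/2}s^3\le CN^{3-p}$, we obtain
$$V_{k,n}\le(Cn)^{Cn}N^{3-p}s^{\max(0,\,2n/3-3)}.$$

For $n\le n_0=O(\ln N)$, the factor $(Cn)^C$ is polylogarithmic, while $s\le CN^{-1/2}$. The square roots of our bounds are therefore dominated by a geometric series beyond a fixed value of $n$. Since $3-p\le2-\lceil p/2\rceil$, their sum satisfies (8). This proves Proposition 2. ∎

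## V. The Phase Transition

### Distributions on the plateau

**Proposition 3.** *Fix $0<\kappa<E_p/\lambda$. There is a distribution $\nu$ on $\mathcal B_0$ such that $\|\hat\nu-\kappa T\|$ is bounded in probability. If $p\ge5$, we can arrange that whp $\hat\nu=\kappa T$.*

*Proof.* Choose $\theta$ and $t<1$ with $tF'(\theta)>\kappa\lambda$.

First we check that $\bar\nu$ lives on the plateau. If family $a$ is resampled, then $\nu_{\omega^t}$ is independent of $\omega_a$. If it is kept, then $\nu_{\omega^t}$ is within a factor $2$ of a measure independent of $\omega_a$, because $|Y_a|\le CN^{-1/5}$. By (5),
$$\mathbb E\,\bar\nu(\mathcal B_0^c)\le4\ell M_0e^{-N^{1/5}/2}.$$
Let $\nu_1$ be $\bar\nu$ conditioned on $\mathcal B_0$. By Proposition 2, $\|\hat\nu_1-\kappa_NT_p\|$ is bounded in probability. It tends to zero if $p\ge5$.

Put $\eta_N=\frac12(1-\kappa/\kappa_N)$, which has a positive limit. We take
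$$\nu=\frac{\kappa}{\kappa_N}\,\nu_1+\eta_N\nu_2+\eta_N\nu_3 .\tag{11}$$

The uniform measure of $\mathcal B_0^c$ is at most $2\ell M_0e^{-N^{1/5}/2}$, whatever the patterns. So the uniform distribution on $\mathcal B_0$ has a correlation vector of norm $o(1)$. Taking it for both $\nu_2$ and $\nu_3$ proves the first assertion, by Lemma 1(a).

Now let $p\ge5$. We use $\nu_2$ to supply the correlations of order $p-1$. Put $L=\kappa/\eta_N$ and
$$h_a(\sigma)=\frac L{M_0}\sum_{|S|=p-1}\phi_a(S)\sigma_S,\qquad\Pi(\sigma)=\prod_a\big(1+h_a(\sigma)\big).$$
The $h_a$ are independent and centered, with covariance $(\Lambda/M_0)K'(\sigma\sigma')$. Here $\Lambda\le C$, and $K'$ is the analogue of $K$ in degree $p-1$. On $\mathcal B_0$, the bound on $e_{p-1}$ gives $|h_a|\le CN^{-2(p-1)/5}$. Hence $\Pi>0$ there.

Consider the Fourier coefficients of $\Pi-1-\sum_ah_a$ of degrees $0,\dots,p$. The expected sum of their squares is
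$$\sum_{k\ge2}\binom{M_0}k\Big(\frac\Lambda{M_0}\Big)^k\mathbb E_\tau\big[(1+\mathcal K)K'^k\big]\le e^\Lambda\,\|1+\mathcal K\|_2\,\|K'\|_4^2\le CN^{1-p/2}.$$
Also $\mathbb E\,\Pi(\sigma)^2\le e^\Lambda$. By Cauchy–Schwarz, restricting $\Pi$ to $\mathcal B_0$ changes these coefficients by less than any power of $N^{-1}$, in probability.

Let $\nu_2\propto\Pi\mathbf 1_{\mathcal B_0}$. The normalizing mean is $1+o(1)$, so $\|\hat\nu_2-LT_{p-1}\|\to0$ in probability. By Lemma 1(a), the residual
$$z=\kappa T-\frac\kappa{\kappa_N}\hat\nu_1-\eta_N\hat\nu_2$$
has $\|z\|\to0$ in probability.

It remains to find $\nu_3$ on $\mathcal B_0$ with $\hat\nu_3=z/\eta_N$. Let $H$ be any $p$-body Hamiltonian. Under the uniform measure it has mean zero, so Hölder's inequality and hypercontractivity give
$$\mathbb E_\tau H_+=\tfrac12\|H\|_1\ge\frac{\|H\|_2^3}{2\|H\|_4^2}\ge\tfrac12\,4^{-p}\|H\|.$$
The contribution of $\mathcal B_0^c$ to this mean is $o(1)\|H\|$. Hence $\max_{\mathcal B_0}H\ge4^{-p-1}\|H\|$ for every $H$, once $N$ is large.

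By the separating hyperplane theorem, the correlation vectors of distributions on $\mathcal B_0$ contain the ball of radius $4^{-p-1}$ about zero. Whp this ball contains $z/\eta_N$. ∎

### The optimal gap

*Proof of Theorem 1.* Lemma 1 gives, in probability,
$$\|X\|^2=N+o(N),\qquad\langle X\rangle_G=\lambda N+o(N),\qquad\max_{\mathcal B}X\le E_pN+o(N).\tag{12}$$
So the rescaled Hebb Hamiltonian has a gap of at least $(\lambda-E_p-o(1))N$. The choice $H=0$ has gap zero. This proves the lower bound.

For the upper bound, take $\kappa\le1$ with $\kappa<E_p/\lambda$, and let $\nu$ be given by Proposition 3. Simultaneously for all $H$ with $\|H\|^2\le N$,
$$\min_{\mathcal B}H-\langle H\rangle_G\le\langle H\rangle_\nu-\langle H\rangle_G\le\sqrt N\,\|\hat\nu-T\|\le(1-\kappa)\lambda N+o(N).$$
If $\lambda<E_p$, take $\kappa=1$. Otherwise let $\kappa$ increase to $E_p/\lambda$. ∎

### Maximal entropy

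*Proof of Theorem 2.* For every $\nu$,
$$|\langle X\rangle_\nu-\langle X\rangle_G|\le\|X\|\,\|\hat\nu-T\|.$$
Together with (12), this proves part 1.

Under the hypothesis of part 3, the same inequality and Lemma 1(b) give $\langle\tilde X\rangle_\nu=\lambda N+o(N)$. By the Gibbs variational principle,
$$\operatorname{Ent}(\nu)\le\ln Z-\theta\langle\tilde X\rangle_\nu=(F(\theta)-\theta\lambda+o(1))N .$$
Minimizing over $\theta$ proves part 3.

For part 2, apply Proposition 3 with $\kappa=1$. Only the entropy remains to be checked. By concavity,
$$\operatorname{Ent}(\bar\nu)\ge\mathbb E[\operatorname{Ent}(\nu_{\omega^t})\mid\omega].$$
The patterns $\omega^t$ have the same law as $\omega$, and the entropy per spin is bounded. By Lemma 1(c), the right side divided by $N$ tends in probability to $F(\theta)-\theta F'(\theta)$.

Conditioning on $\mathcal B_0$ costs $o(N)$ in entropy. Concavity applied to (11) then gives
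$$\frac{\operatorname{Ent}(\nu)}N\ge\frac{\lambda}{tF'(\theta)}\big(F(\theta)-\theta F'(\theta)\big)-o(1).$$
Let $\theta_*$ be the largest solution of $F'(\theta)=\lambda$. Choose $\theta$ slightly above $\theta_*$, and then $t$ close to one. The right side becomes arbitrarily close to $F(\theta_*)-\theta_*\lambda=\Sigma_p(\lambda)$. ∎

## VI. Additional Variant: Patterns as Ground States

So far the patterns have competed only with the plateau. We now let them compete with all configurations, and we impose no normalization on $H$.

Take $M$ independent uniform patterns $\xi^\mu$, with $MN/D\to\alpha\in(0,\infty)$. Thus $\alpha$ counts stored bits per coupling. In our notation, $\ell=1$, $\beta=\infty$ and $\lambda=\alpha^{-1/2}$. Define
$$\Gamma=\sup_{H\ne0}\frac{\max_\mu H(\xi^\mu)}{\min_\sigma H(\sigma)},$$
with the supremum over $p$-body Hamiltonians. The ratio is the depth of the shallowest pattern divided by the depth of the ground state. It equals one exactly when all patterns are ground states.

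**Theorem 3.** *For $p\ge5$, whp*
$$\min\Big(1,\frac1{E_p\sqrt\alpha}\Big)-r_p(\alpha)-o(1)\ \le\ \Gamma\ \le\ \min\Big(1,\frac1{E_p\sqrt\alpha}\Big)+o(1),$$
*where $r_p(\alpha)\to0$ as $p\to\infty$. In particular, if $\alpha>E_p^{-2}$, then whp no nonzero $p$-body Hamiltonian has all the patterns as ground states.*

Letting $N\to\infty$ and then $p\to\infty$, we find that $\Gamma\to1$ precisely when $\alpha\le1/(2\ln2)\approx0.72$.

*Proof.* For $\kappa<E_p/\lambda$, Proposition 3 gives $\min H\le\kappa\langle H\rangle_G$ for all $H$. Since $\min H<0$, it follows that $\Gamma\le1/\kappa$. Trivially $\Gamma\le1$. This proves the upper bound.

For the lower bound take $H=-X$. The contribution of pattern $\mu$ to $X(\xi^\mu)$ is $\lambda_NN$. Given $\xi^\mu$, the remainder is a centered polynomial of degree $p$ with variance at most $N$. By hypercontractivity and a union bound, whp $X(\xi^\mu)=\lambda N+o(N)$ for all $\mu$.

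We next bound $\max X$. By Lemma 1(b), at most $4N^{4/5}$ patterns have $m_\mu(\sigma)>N^{-2/5}$. The second inequality in (2) therefore gives, uniformly in $\sigma$,
$$X(\sigma)\le\tilde X(\sigma)+\lambda N\sum_{\mu:\,m_\mu>N^{-2/5}}m_\mu(\sigma)^p+o(N).$$
Fix $u\in(0,1/2)$. If all $m_\mu(\sigma)\le1-u$, Lemma 1 yields
$$X(\sigma)/N\le E_p+4\lambda(1-u)^{p-2}+o(1).$$

Otherwise $\sigma$ is within distance $uN/2$ of some $\pm\xi^\mu$. Whp distinct patterns have overlap $o(1)$, so all other overlaps of $\sigma$ are at most $u+o(1)$. The sum above is then at most $1+4u^{p-2}+o(1)$.

Conditionally on $\xi^\mu$, we have $\mathbb Ee^{y(\tilde X-Y_\mu)(\sigma)}\le e^{y^2N/2+o(N)}$ for each fixed $y$ and $\sigma$. Each of the $2M$ balls contains at most $e^{Nh(u/2)}$ points, where $h$ is the binary entropy in nats. A union bound gives $\tilde X\le N\sqrt{2h(u/2)}+o(N)$ on all of them. In this case, therefore,
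$$X(\sigma)/N\le\lambda(1+4u^{p-2})+\sqrt{2h(u/2)}+o(1).$$

Taking $u=p^{-1/2}$ shows that $\max X/N\le\max(E_p,\lambda)+r_p'+o(1)$, with $r_p'\to0$ as $p\to\infty$. The lower bound follows. ∎

## VII. Conclusion and Discussion

For $p\ge3$, the valleys of an eggbox can be held an extensive energy below its plateau by a $p$-body Hamiltonian of variance $O(N)$ precisely when
$$\lim_N\frac1N\binom Np\int q^pP(dq)>E_p^2 .$$
The temperature and the hierarchy enter only through this one moment. When the inequality is reversed, a spin glass state of positive entropy reproduces the few-body correlations of the eggbox, exactly if $p\ge5$.

Two questions remain open here. For $p=3,4$, we match the correlations up to a bounded total error, against a total norm of order $\sqrt N$, but we do not prove exact equality. Also, Theorem 3 does not locate the threshold for exact degeneracy at finite $p$. It gives an upper bound for $p\ge5$, which is sharp for approximate degeneracy as $p\to\infty$.

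### Relation to Other Models

* **Dense associative memories.** The Hebb rule with $p$-spin couplings was studied by Gardner [2] and, rigorously, by Newman [3] and by Bovier and Niederhauser [4]. The storage scale $N^{p-1}$ and the link to the $p$-spin glass come from this literature, and Lemma 1 is a statement of that kind. Baldi and Venkatesh [9] bound the number of patterns that arbitrary couplings can make locally stable. Our contribution is the matching bound on energies over all couplings, with its exact constant.

* **Pair interactions.** The projection rule [5] improves on the Hebb rule for $p=2$. Xie [10] recently showed that whp its ground states are exactly the patterns and their negatives for up to $N-1$ random patterns. The free energy of the Hebbian pair model is treated in [11]. Our expansion parameter $s\asymp N^{1-p/2}$ is of order one at $p=2$, which is why that case is excluded.

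* **Maximum likelihood and random polytopes.** A maximum likelihood estimate exists exactly when no nonzero nonnegative function in the model vanishes on the sample [12]. For $p\ge5$, Theorem 3 thus gives its existence in the $p$-body Ising model from $\alpha D/N$ uniform samples whenever $\alpha>E_p^{-2}$. The large-$p$ value $D/(2N\ln2)$ has the form of the Donoho–Tanner threshold for faces of Gaussian polytopes [13], although the polytope here is deterministic.

* **Disorder chaos and tensor PCA.** Noise operators and orthogonal expansions were used to prove chaos by Chatterjee [14] and Eldan [15]. The moments of $K$ in (9) also govern low-degree calculations for tensor PCA [16]. We borrow both ideas, along with Lindeberg's replacement method [17]. Proposition 2 identifies the linear term that survives the noise and bounds everything else. This is what turns a Gibbs state into a certificate against all Hamiltonians at once.
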